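\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\def\E{\mathrm{E}}
\def\pr{\mathrm{P}}
\def\var{\mathrm{var}}
\def\med{\mathrm{med}}
\def\bbeta{\boldsymbol{\beta}}
\def\bz{\mathbf{0}}
\def\M{\mathcal{M}}
\def\hM{\hat{\mathcal{M}}}
\def\bPhi{\bar{\Phi}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Sure screening for estimating equations with minimax error probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariate discarded by screening cannot be recovered later, so it matters how often a screening rule errs. For U-statistic estimating equations with bounded scores, Zhao and Li bounded the errors by Bernstein-type exponentials. We remove the boundedness condition and determine the attainable error probabilities, not only their exponents. Given a variance bound alone, our procedure, BinScreen, applies to each covariate a test whose two error probabilities are at most twice those of the Neyman--Pearson test between two binomial distributions. For equations of order one, this is minimax up to absolute constant factors at every sample size and signal strength. For higher orders it has the minimax exponents, and it is minimax up to constant factors for signals of order $n^{-\kappa}$ with $1/4\le\kappa<1/2$. We also construct a single ranking statistic whose tails, under a second moment bound, are at most $11.4$ times the normal tail at every threshold. It yields a mean estimator that, given only a variance bound, has the sharp sub-Gaussian leading constant simultaneously at all error levels down to $e^{-o(n)}$.

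Keywords: Estimating equations; Heavy tails; Minimax testing; Sure screening; Ultra-high-dimensional data
\end{abstract}

\section{Introduction}
When covariates vastly outnumber subjects, most of them are usually discarded before a regression model is fitted. \citet{FanLv2008} required such a step to have the sure screening property: with high probability it should keep every important covariate. Because thousands of decisions are made at once, the performance of a screening rule is governed by the far tails of its statistics.

\citet{ZhaoLi2011} treated many models at once with EEScreen, which thresholds the components of an estimating equation evaluated at zero; see also \citet{ZhaoLi2014}. For U-statistics that are bounded and whose kernels have bounded variance, they proved sure screening and bounded the size of the retained model. Related procedures use marginal empirical likelihood \citep{Chang2013} or generalized estimating equations \citep{Xu2014}.

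Sharper tools come from two sources. For bounded summands, \citet{Bentkus2004} and \citet{Pinelis2006} replaced exponential bounds by constant multiples of binomial or normal tails. For summands with only a finite variance, the sample mean is unreliable, but \citet{Catoni2012} and \citet{LeeValiant2022} built estimators with the sharp sub-Gaussian exponent. \citet{JolyLugosi2016} and \citet{MinskerWei2020} developed robust U-statistics. Recently \citet{vanParysZwart2026} studied optimal estimation over moment classes, with binomial lower bounds derived from two-point distributions.

To our knowledge, the finite-variance theory leaves two gaps. First, its best upper bounds are of Chernoff type, and exceed the binomial lower bounds by a factor that in the screening regime is a power of $n$. Second, the estimators with the sharp exponent are tuned to one confidence level, whereas a screening threshold is often chosen after the covariates have been ranked. For a known variance, \citet{Devroye2016} obtained estimators valid at many levels, but with a larger constant. They asked for which classes of distributions the sharp constant can be attained at all levels together.

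In this paper we close both gaps and use the results to strengthen both theorems of Zhao and Li. Our idea is to take the optimal rule for coin tosses, extend it to a polynomial that is affine in each observation, and evaluate that polynomial at the actual scores. Its second moment involves only two moments of the data, so heavy tails cannot inflate it.

Several ingredients are borrowed. For data in $[0,1]$, the extension amounts to random rounding, a known route to exact tests \citep{Schlag2008}. Replacing one argument at a time is Lindeberg's method, applied to multilinear polynomials by \citet{Mossel2010}, among others. Bounding a monotone function by a quadratic follows \citet{Catoni2012}, and the passage from convex comparisons to tail bounds follows Bentkus and Pinelis. What we add is the use of the extension outside $[0,1]$, where it is no longer a probability, and the procedures built on it.

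Section~\ref{sec:bin} presents BinScreen, its guarantees and a matching lower bound. Section~\ref{sec:free} gives the ranking statistic, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{BinScreen: minimax screening for estimating equations}
\label{sec:bin}
\subsection{Method}
Let $Z_1,\ldots,Z_n$ be independent and identically distributed units, each consisting of outcomes and $p$ covariates. Let $\mathbf U(\bbeta)$ be a $p\times1$ estimating equation whose $j$th component is a U-statistic with kernel $h_j$ of order $m$. Its mean $\mathbf u(\bbeta)$ vanishes at the true parameter $\bbeta_0$. Write $u_j=u_j(\bz)$, $\M=\{j:\beta_{0j}\ne0\}$ and $s=|\M|$.

Form $N=\lfloor n/m\rfloor$ disjoint groups of $m$ units, and let $W_{ij}$ be $h_j(\bz;\cdot)$ evaluated on the $i$th group. Then $W_{1j},\ldots,W_{Nj}$ are independent with mean $u_j$. Let $\Sigma^2>0$ be a bound on their variance.

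Fix $0\le\gamma<\delta$. We aim to keep covariates with $|u_j|\ge\delta$ and discard those with $|u_j|\le\gamma$. Define
\begin{equation}
\label{eq:scale}
B^2=\Sigma^2+\frac{(\delta-\gamma)^2}{4},\qquad
\pi=\frac12-\frac{\delta-\gamma}{4B},\qquad
y(w)=\frac12+\frac{w-(\gamma+\delta)/2}{2B}.
\end{equation}
Then $y(\gamma)=\pi$, $y(\delta)=1-\pi$ and $\var\{y(W_{ij})\}\le\Sigma^2/(4B^2)=\pi(1-\pi)$. On this scale the problem resembles that of distinguishing two coins.

Let $b_{N,\pi}(r)$ denote the binomial probabilities. For $0<\alpha<1$, let $f:\{0,\ldots,N\}\to[0,1]$ be the level $\alpha$ Neyman--Pearson test of $b_{N,\pi}$ against $b_{N,1-\pi}$. It equals 0 below a cutoff and 1 above it. Its two error probabilities are
\[
\alpha=\sum_r b_{N,\pi}(r)f(r),\qquad
\eta(\alpha)=\sum_r b_{N,1-\pi}(r)\{1-f(r)\}.
\]
We apply $f$ to arbitrary real numbers $y_1,\ldots,y_N$ as follows.
\begin{enumerate}
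\item Set $G_0=f$.
\item For $i=1,\ldots,N$:
\begin{enumerate}
\item For $0\le r\le N-i$, put $L_r(y)=(1-y)G_{i-1}(r)+yG_{i-1}(r+1)$, and form
\[
Q_0(y)=\sum_r b_{N-i,\pi}(r)L_r(y)^2,\qquad
Q_1(y)=\sum_r b_{N-i,1-\pi}(r)\{1-L_r(y)\}^2.
\]
\item Let $a_0$ and $a_1$ minimize the quadratics $Q_0$ and $Q_1$ over the real line. For a constant quadratic, take the minimizer to be $1/2$.
\item Put $\tilde y_i=\med(a_0,a_1,y_i)$ if $a_0\le a_1$, and $\tilde y_i=\med(a_0,a_1,1/2)$ otherwise. Set $G_i(r)=L_r(\tilde y_i)$.
\end{enumerate}
\item With $T=G_N(0)$, raise a flag with probability $\phi(T)=T^2/\{T^2+(1-T)^2\}$.
\end{enumerate}
BinScreen runs this test twice for covariate $j$, with $y_i=y(W_{ij})$ and with $y_i=y(-W_{ij})$. It puts $j$ in the retained set $\hM$ if either run raises a flag. The cost is $N$ kernel evaluations and $O(N^2)$ arithmetic operations per covariate.

Without the clipping in step 2(c), $T$ would be the multi-affine extension of $f$, computed by de Casteljau's recursion. The clipping makes the test valid for means below $\gamma$ or above $\delta$, however distant. The only property of $\phi:\mathbb R\to[0,1]$ that we need is
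\begin{equation}
\label{eq:phi}
\phi(t)\le2t^2,\qquad 1-\phi(t)\le2(1-t)^2,
\end{equation}
which holds because $t^2+(1-t)^2\ge1/2$. Raising the flag when $T>1/2$ avoids randomization and replaces 2 by 4.

\subsection{Examples}
\label{sec:ex}
The variance bound is often supplied by standardization. Suppose that each covariate has population mean 0 and variance 1. In logistic regression, $m=1$ and $W_{ij}=X_{ij}(Y_i-1/2)$, so $\E W_{ij}^2=1/4$ whatever the tails of the covariates.

For the accelerated failure time model, let $Y_i$ be the observed time and $D_i$ the event indicator. The rank equation used by \citet{ZhaoLi2011} has $m=2$, and its symmetrized kernel at $\bz$ is
\[
\tfrac12(X_{2j}-X_{1j})\{D_1I(Y_1\le Y_2)-D_2I(Y_2\le Y_1)\}.
\]
Hence $\E W_{ij}^2\le1/2$. In both examples, even normal covariates violate the boundedness condition of Zhao and Li.

Groups longer than $m$ can also be used. Let $W_{ij}$ be $U_j(\bz)$ computed from a group of $\ell>m$ units, and let $\zeta$ bound $\var\{\E(h_j\mid Z_1)\}$. Hoeffding's variance formula gives
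\[
\var(W_{ij})\le\frac{m^2\zeta}{\ell}+\frac{m(m-1)\Sigma^2}{\ell(\ell-1)}.
\]
Our upper bounds then hold with this variance bound and $N=\lfloor n/\ell\rfloor$. If $\ell$ grows slowly, this standard device replaces $\Sigma^2$ in the exponents by $m\zeta$, which can be much smaller.

\subsection{Theoretical properties}
Sure screening rests on three assumptions.

\begin{assumption}
\label{a:u}
The units are independent and identically distributed, and each $U_j$ is a U-statistic with symmetric kernel $h_j$ of order $m\le n$.
\end{assumption}
\begin{assumption}
\label{a:var}
For every $j$, $\var\{h_j(\bz;Z_1,\ldots,Z_m)\}\le\Sigma^2$.
\end{assumption}
\begin{assumption}
\label{a:sig}
Every $j\in\M$ has $|u_j|\ge\delta$.
\end{assumption}

These are the first three assumptions of \citet{ZhaoLi2011} with two requirements removed: the bound $|U_j(\bz)-u_j|\le b$, and the form $\delta=c_1N^{-\kappa}$ with $0<\kappa<1/2$.

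\begin{theorem}
\label{t:sure}
Under Assumptions~\ref{a:u}--\ref{a:sig}, BinScreen satisfies $\pr(j\notin\hM)\le2\eta(\alpha)$ for every $j\in\M$. Hence
\[
\pr(\M\subseteq\hM)\ge1-2s\,\eta(\alpha).
\]
\end{theorem}

To bound the size of $\hM$ we adopt their remaining two assumptions.

\begin{assumption}
\label{a:jac}
The function $\mathbf u$ is differentiable. We write $\sigma^*$ for the supremum of the largest singular value of its Jacobian over the open segment from $\bz$ to $\bbeta_0$.
\end{assumption}
\begin{assumption}
\label{a:beta}
The true parameter satisfies $\|\bbeta_0\|_2\le c_2$.
\end{assumption}

\begin{theorem}
\label{t:size}
Under Assumptions~\ref{a:u} and \ref{a:var}, $\pr(j\in\hM)\le4\alpha$ whenever $|u_j|\le\gamma$. If Assumptions~\ref{a:jac} and \ref{a:beta} also hold and $\gamma>0$, then for every integer $d\ge0$,
\[
\pr\left(|\hM|\le\frac{c_2^2\sigma^{*2}}{\gamma^2}+d\right)\ge1-\frac{4p\alpha}{d+1}.
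\]
\end{theorem}

To make these bounds explicit we use a result of \citet{Pinelis2006}. Let $X$ be a sum of $N$ independent centered variables, each confined to an interval of length $2v$. Let $\xi$ be standard normal, with tail function $\bPhi$. Then for all real $t$ and $z$,
\begin{equation}
\label{eq:pin}
\E(X-t)_+^5\le\E(v\sqrt N\xi-t)_+^5,\qquad
\pr(X\ge v\sqrt Nz)\le5.7\,\bPhi(z).
\end{equation}
For $z>0$, Hoeffding's inequality also bounds the last probability by $e^{-z^2/2}$. Write $\Psi(z)=\min\{e^{-z^2/2},\,5.7\bPhi(z)\}$.

Now take $\gamma=\delta/4$ and $f(r)=I\{r\ge Ny(\delta/2)\}$, and let $\alpha$ be the level of this test. Put $z=\sqrt N\delta/(4B)$, where $B^2=\Sigma^2+9\delta^2/64$. With $v=1/2$ we get $\alpha\le\Psi(z)$ and $\eta(\alpha)\le\Psi(2z)$, so
\begin{equation}
\label{eq:ours}
\pr(\M\not\subseteq\hM)\le2s\Psi(2z),\qquad
\pr(|\hM|>16c_2^2\sigma^{*2}/\delta^2)\le4p\Psi(z).
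\end{equation}
For the same two events, Theorems 1 and 2 of \citet{ZhaoLi2011} give EEScreen the bounds
\[
2s\exp\left(-\frac{N\delta^2/4}{2\Sigma^2+b\delta/3}\right),\qquad
2p\exp\left(-\frac{N\delta^2/16}{2\Sigma^2+b\delta/6}\right).
\]
In (\ref{eq:ours}), the terms $b\delta/3$ and $b\delta/6$ become $9\delta^2/32$, which is free of $b$ and of smaller order. When $\delta=c_1N^{-\kappa}$, the normal tail gains a further factor of order $N^{1/2-\kappa}$. That factor is also the gain over the Chernoff-type bounds available for robust estimators.

A better analysis of EEScreen itself could not give (\ref{eq:ours}), even for bounded scores. Take $m=1$, $u_j=\delta$, and a fixed bounded noise distribution with variance $\Sigma^2$ and negative third moment. By Cram\'er's moderate deviation theorem, if $\kappa<1/3$ then EEScreen loses covariate $j$ with probability at least $\Psi(2z)\exp(cN^{1-3\kappa})$, for some $c>0$ and all large $N$.

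We next show that no other rule does substantially better. Let $\mu_0$ and $\mu_1$ be distributions with means $\gamma$ and $\delta$ and variances at most $m\Sigma^2$. Let $\eta^\circ(\alpha)$ be the least type II error of a level $\alpha$ test of $\mu_0$ against $\mu_1$ based on $n$ observations. For $S\subseteq\{1,\ldots,p\}$ with $1\in S$, let $\pr_S$ be the law under which each unit is a vector with independent coordinates, distributed as $\mu_1$ on $S$ and as $\mu_0$ elsewhere. Take
\[
h_j(\bbeta;Z_1,\ldots,Z_m)=\frac1m\sum_{i=1}^mZ_{ij}-\beta_j-\frac{\gamma}{\delta}\beta_1I(j\ne1).
\]
Then $\M=S$, and $u_j$ equals $\delta$ on $S$ and $\gamma$ elsewhere. Assumptions~\ref{a:u}--\ref{a:beta} hold with $c_2=\delta|S|^{1/2}$.

\begin{theorem}
\label{t:low}
Let $2\le s\le p$, $\alpha<1/3$ and $s\eta^\circ(\alpha)\le1/2$. Suppose that a possibly randomized rule satisfies $\E_S|\hM\setminus S|\le\alpha(p-|S|)$ whenever $|S|\le s$. Then
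\[
\max_{|S|=s}\pr_S(S\not\subseteq\hM)\ge\tfrac12(s-1)\,\eta^\circ(3\alpha).
\]
\end{theorem}

When $m=1$, let $\mu_0$ and $\mu_1$ be supported on the two points $(\gamma+\delta)/2\pm B$. Then $\eta^\circ=\eta$. Under the conditions of Theorem~\ref{t:low}, consider rules whose false positive rate among covariates with $|u_j|\le\gamma$ is at most $\alpha$. Their minimax probability of losing an important covariate lies between
\[
\tfrac12(s-1)\,\eta(3\alpha)\qquad\text{and}\qquad 2s\,\eta(\alpha/4).
\]
BinScreen is therefore optimal up to absolute constant factors in the two error rates, for every $n$. The two distributions in this lower bound are bounded, so assuming $|W_{ij}-u_j|\le b$ for some $b\ge2B$ would gain only constants.

For fixed $m\ge2$, take $\mu_0$ and $\mu_1$ to be normal with variance $m\Sigma^2$. Then
\[
\eta^\circ\{\bPhi(x)\}=\bPhi\{(n/m)^{1/2}(\delta-\gamma)/\Sigma-x\}.
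\]
In the setting of (\ref{eq:ours}) with $\delta=c_1N^{-\kappa}$, a false positive rate of order $\bPhi(z)$ corresponds to $x=z+O(1/z)$. The argument on the right is then $2z+O(1/z+z\delta^2)$. So (\ref{eq:ours}) has the optimal exponent for all $0<\kappa<1/2$, and is optimal up to constant factors when $\kappa\ge1/4$.

\subsection{Choosing $\alpha$ and $\Sigma$}
By Theorem~\ref{t:size}, the choice $\alpha=d/(4p)$ admits on average at most $d$ covariates with $|u_j|\le\gamma$. The resulting $\eta(\alpha)$ can be read from a binomial table, with no asymptotic approximation. If no variance bound is at hand, one can fix a target for $\eta(\alpha)$ and use the largest $\Sigma$ that meets it. The guarantees then hold whenever the true variances do not exceed that $\Sigma^2$.

\section{Threshold-free screening}
\label{sec:free}
BinScreen depends on $\gamma$, $\delta$ and $\alpha$, whereas EEScreen produces one ranking that can be cut anywhere. We now recover that feature. Suppose first that $\E W_{ij}^2\le H^2$ for a known $H>0$, as in the two models of Section~\ref{sec:ex}.
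\begin{enumerate}
\item Put $y_i=1/2+W_{ij}/(2H)$ and expand $\prod_{i=1}^N(1-y_i+y_ix)=\sum_{r=0}^Ne_rx^r$.
\item Compute $T_k=\sum_{r\ge k}e_r$ and $\hat K_j=\sum_{k=1}^N\phi(T_k)$.
\item Use $\tilde U_j=H(2\hat K_j/N-1)$ in place of $U_j(\bz)$.
\end{enumerate}
This statistic is not randomized, costs $O(N^2)$ operations, and has no input other than $H$.

\begin{theorem}
\label{t:all}
Suppose that Assumption~\ref{a:u} holds and $\E W_{ij}^2\le H^2$. Let $K_j$ be binomial with $N$ trials and success probability $1/2+u_j/(2H)$.
\begin{enumerate}
\item[(a)] For every convex $g:\mathbb R\to[0,\infty)$, $\E g(\hat K_j)\le2\E g(K_j)$.
\item[(b)] For every integer $k$, $\pr(\hat K_j\ge k)\le2e\,\pr(K_j\ge k)$ and $\pr(\hat K_j\le k)\le2e\,\pr(K_j\le k)$.
\item[(c)] For every $z>0$ and either sign, $\pr\{\pm(\tilde U_j-u_j)\ge zH/\sqrt N\}\le11.4\,\bPhi(z)$.
\end{enumerate}
\end{theorem}

If the scores take only the values $\pm H$, then $K_j$ is observed, and thresholding it is uniformly most powerful among one-sided tests based on the $W_{ij}$. Part (b) thus says that one statistic is minimax among such tests at every cutoff, up to the factor $2e$ and the treatment of ties.

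To return to Assumption~\ref{a:var}, we center the scores first. Fix $0<\epsilon\le1/2$ such that $q=\lfloor\epsilon^2N/17\rfloor\ge1$. Form $q$ disjoint batches of $\lceil16/\epsilon\rceil$ scores, and let $C_j$ be the median of the batch means. Apply steps 1--3 to the unused scores minus $C_j$, with $H^2=(1+\epsilon)\Sigma^2$, and add $C_j$ back. Call the result $\hat U_j$, and put
\[
\tau^2=\frac{(1+\epsilon)\Sigma^2}{(1-\epsilon)N},\qquad
\Lambda(z)=11.4\,\bPhi(z)+2^{-q}.
\]

\begin{theorem}
\label{t:rank}
Under Assumptions~\ref{a:u} and \ref{a:var}, for every $z>0$ and either sign,
\begin{equation}
\label{eq:multi}
\pr\{\pm(\hat U_j-u_j)\ge\tau z\}\le\Lambda(z).
\end{equation}
Let $\hM_d$ consist of the $d$ covariates with the largest $|\hat U_j|$. Under Assumptions~\ref{a:u}--\ref{a:beta}, for all positive $\gamma,z_0,z_1$ with $\gamma+\tau(z_0+z_1)\le\delta$ and $R=c_2^2\sigma^{*2}/\gamma^2<d$,
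\[
\pr(\M\subseteq\hM_d)\ge1-s\Lambda(z_1)-\frac{2p\Lambda(z_0)}{d-R}.
\]
\end{theorem}

Suppose that $\log p=o(N)$, $d\ge2R$ and $p/d\to\infty$, and let $\epsilon\to0$ so slowly that $p2^{-q}\to0$. Then sure screening holds if, for some fixed $c>1$,
\[
\delta-\gamma\ge c\,\Sigma N^{-1/2}\left\{\sqrt{2\log s}+\sqrt{2\log(p/d)}\right\}.
\]
The ranking uses no knowledge of $s$, $d$, $\gamma$ or $\delta$.

For $m=1$, (\ref{eq:multi}) is a result on mean estimation. For every $a\in[24\cdot2^{-q},1)$, the same estimator satisfies
\[
|\hat U_j-u_j|\le\tau\,\bPhi^{-1}(a/25)
\]
with probability at least $1-a$. Any range of levels down to $e^{-o(N)}$ can be covered with $\epsilon\to0$. This gives the sharp leading constant $\sqrt2$ sought by \citet{Devroye2016}, on the class of all distributions with variance at most $\Sigma^2$. By comparison, intersecting confidence intervals across levels doubles the radius and so divides the exponent by four.

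\section{Discussion}
\label{sec:disc}
We have shown that screening with finite-variance scores is no harder, up to constant factors in the error probabilities, than screening with coin tosses. The proof for BinScreen uses only conditional means and variances, so it also applies to sequentially dependent scores.

Some constant factor is unavoidable. Take $m=1$, $\Sigma=1$ and $x=(\delta-\gamma)/2=0.6/\sqrt N$. Let the score equal $(\gamma+\delta)/2$, except for a jump of size $(1+x^2)/x$ that occurs with probability $x^2/(1+x^2)$. The jump is downward under one hypothesis and upward under the other. The means are $\gamma$ and $\delta$, and both variances are 1. With probability tending to $e^{-0.36}$ no jump is seen, so the two errors of any test sum to at least that amount in the limit. For the binomial majority test they sum to $2\bPhi(0.6)$ in the limit. The factor 2 for a single test therefore cannot be lowered below $1.27$.

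Our results have limitations. The marginal signal condition of Zhao and Li is retained. Unlike EEScreen, our procedures take a moment bound as input; some such knowledge is necessary for threshold-free guarantees under heavy tails \citep{Devroye2016}. For $m\ge2$ and $\kappa<1/4$, we have identified the minimax exponent but not the probability up to a constant. We have not studied numerical performance.

\begin{thebibliography}{99}
\bibitem[Bentkus(2004)]{Bentkus2004} Bentkus, V. (2004). On Hoeffding's inequalities. \emph{Ann. Probab.} 32, 1650--1673.
\bibitem[Catoni(2012)]{Catoni2012} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\bibitem[Chang et al.(2013)]{Chang2013} Chang, J., Tang, C. Y. and Wu, Y. (2013). Marginal empirical likelihood and sure independence feature screening. \emph{Ann. Statist.} 41, 2123--2148.
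\bibitem[Devroye et al.(2016)]{Devroye2016} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
\bibitem[Fan and Lv(2008)]{FanLv2008} Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Statist. Soc. B} 70, 849--911.
\bibitem[Joly and Lugosi(2016)]{JolyLugosi2016} Joly, E. and Lugosi, G. (2016). Robust estimation of U-statistics. \emph{Stochastic Process. Appl.} 126, 3760--3773.
\bibitem[Lee and Valiant(2022)]{LeeValiant2022} Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. \emph{Proc. 62nd IEEE FOCS}, 672--683.
\bibitem[Minsker and Wei(2020)]{MinskerWei2020} Minsker, S. and Wei, X. (2020). Robust modifications of U-statistics and applications to covariance estimation problems. \emph{Bernoulli} 26, 694--727.
\bibitem[Mossel et al.(2010)]{Mossel2010} Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. Math.} 171, 295--341.
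\bibitem[Pinelis(2006)]{Pinelis2006} Pinelis, I. (2006). On normal domination of (super)martingales. \emph{Electron. J. Probab.} 11, 1049--1070.
\bibitem[Schlag(2008)]{Schlag2008} Schlag, K. H. (2008). A new method for constructing exact tests without making any assumptions. Working paper, Universitat Pompeu Fabra.
\bibitem[van Parys and Zwart(2026)]{vanParysZwart2026} van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
\bibitem[Xu et al.(2014)]{Xu2014} Xu, P., Zhu, L. and Li, Y. (2014). Ultrahigh dimensional time course feature selection. \emph{Biometrics} 70, 356--365.
\bibitem[Zhao and Li(2011)]{ZhaoLi2011} Zhao, S. D. and Li, Y. (2011). Sure screening for estimating equations in ultra-high dimensions. arXiv:1110.6817.
\bibitem[Zhao and Li(2014)]{ZhaoLi2014} Zhao, S. D. and Li, Y. (2014). Score test variable screening. \emph{Biometrics} 70, 862--871.
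\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{t:sure}}
\begin{lemma}
\label{l:main}
Suppose that each $y_i$ has conditional variance at most $\pi(1-\pi)$ given $y_1,\ldots,y_{i-1}$. If every conditional mean is at most $\pi$, then $\E T^2\le\alpha$. If every conditional mean is at least $1-\pi$, then $\E(1-T)^2\le\eta(\alpha)$.
\end{lemma}

\noindent\emph{Proof.} For the first claim, put $V_i=\sum_rb_{N-i,\pi}(r)G_i(r)^2$. Then $V_N=T^2$, and $V_0\le\alpha$ because $f^2\le f$. It suffices to show that $V_i$ is a supermartingale.

Condition on $y_1,\ldots,y_{i-1}$, which fixes $G_{i-1}$, $Q_0$, $Q_1$, $a_0$ and $a_1$. By construction $V_i=Q_0(\tilde y_i)$. Write $Q_0(y)=\lambda(y-a_0)^2+\nu$ with $\lambda\ge0$. The identity
\[
b_{N-i+1,\pi}(r)=(1-\pi)b_{N-i,\pi}(r)+\pi b_{N-i,\pi}(r-1)
\]
gives
\begin{equation}
\label{eq:step}
V_{i-1}=(1-\pi)Q_0(0)+\pi Q_0(1)=Q_0(\pi)+\lambda\pi(1-\pi).
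\end{equation}

Suppose that $a_0\le a_1$, and let $\psi(y)=Q_0\{\med(a_0,a_1,y)\}$. Since $Q_0$ is smallest at $a_0$ and nondecreasing to its right, $\psi$ is nondecreasing and $\psi\le Q_0$. Put $t=\pi-\E y_i\ge0$, all moments being conditional. Then by (\ref{eq:step}),
\[
\E V_i=\E\psi(y_i)\le\E\psi(y_i+t)\le\E Q_0(y_i+t)=Q_0(\pi)+\lambda\var(y_i)\le V_{i-1}.
\]

Suppose instead that $a_0>a_1$. If $a_0\le1/2$, then $\tilde y_i=a_0$. Otherwise $\tilde y_i=\max(a_1,1/2)$, so that $\pi\le\tilde y_i\le a_0$. In both cases $V_i\le Q_0(\pi)\le V_{i-1}$. This proves the first claim.

For the second claim, put $V_i'=\sum_rb_{N-i,1-\pi}(r)\{1-G_i(r)\}^2$. Then $V_0'\le\eta(\alpha)$, $V_N'=(1-T)^2$ and $V_i'=Q_1(\tilde y_i)$. As in (\ref{eq:step}), $V_{i-1}'=Q_1(1-\pi)+\lambda'\pi(1-\pi)$, where $\lambda'\ge0$ is the coefficient of $y^2$ in $Q_1$.

If $a_0\le a_1$, then $Q_1\{\med(a_0,a_1,y)\}$ is nonincreasing in $y$ and at most $Q_1(y)$. Shifting $y_i$ down to have mean $1-\pi$ gives $\E V_i'\le V_{i-1}'$ as before. If $a_0>a_1$, then either $\tilde y_i=a_1$ or $a_1\le\tilde y_i\le1/2\le1-\pi$. Hence $V_i'\le Q_1(1-\pi)\le V_{i-1}'$. \hfill$\square$

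\medskip
Let $j\in\M$. By Assumptions~\ref{a:u}--\ref{a:sig} and (\ref{eq:scale}), in one of the two runs the $y_i$ are independent, with mean at least $1-\pi$ and variance at most $\pi(1-\pi)$. By (\ref{eq:phi}) and Lemma~\ref{l:main}, that run fails to raise a flag with probability $\E\{1-\phi(T)\}\le2\eta(\alpha)$. A union bound over $\M$ completes the proof.

\section{Proof of Theorem~\ref{t:size}}
If $|u_j|\le\gamma$, the $y_i$ have mean at most $\pi$ in both runs. By (\ref{eq:phi}) and Lemma~\ref{l:main}, each run raises a flag with probability at most $2\alpha$. Thus $\pr(j\in\hM)\le4\alpha$. By Markov's inequality, more than $d$ such covariates are retained with probability at most $4p\alpha/(d+1)$.

The other covariates are counted as in \citet{ZhaoLi2011}. The mean value inequality gives $\|\mathbf u(\bz)\|_2=\|\mathbf u(\bz)-\mathbf u(\bbeta_0)\|_2\le c_2\sigma^*$, and therefore
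\begin{equation}
\label{eq:count}
|\{j:|u_j|>\gamma\}|\le c_2^2\sigma^{*2}/\gamma^2.
\end{equation}
Adding the two counts proves the theorem.

\section{Proof of Theorem~\ref{t:low}}
Permute covariates $2,\ldots,p$ uniformly at random, apply the rule, and undo the permutation. The new rule satisfies $\pr_S(j\in\hM)\le\alpha$ whenever $|S|\le s$ and $j\notin S$. Its failure probability at any set of size $s$ is the average of the original failure probabilities over all such sets. It therefore suffices to treat the new rule at $S=\{1,\ldots,s\}$.

For $2\le j\le s$, apply the most powerful level $\alpha$ test of $\mu_0$ against $\mu_1$ to the $j$th column of the data, using independent randomization for each $j$. Let $A_j$ be the event that this test accepts $\mu_0$. Let $F_j$ be the event that no $A_k$ with $2\le k\le s$ and $k\ne j$ occurs. The event $F_j$ does not involve column $j$, so
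\[
\pr_{S\setminus\{j\}}(F_j)=\pr_S(F_j)\ge1-s\eta^\circ(\alpha)\ge1/2.
\]

Given $F_j$, the other columns and all randomizations are independent of column $j$, and they have the same law under $\pr_S$ and $\pr_{S\setminus\{j\}}$. Thus $\{j\in\hM\}\cup A_j^c$ is conditionally the rejection region of a randomized test of $\mu_0$ against $\mu_1$ based on column $j$. Its level is at most $2\alpha+\alpha$. Hence
\[
\pr_S(\{j\notin\hM\}\cap A_j\mid F_j)\ge\eta^\circ(3\alpha).
\]
The events $A_j\cap F_j$ are disjoint, so
\[
\pr_S(S\not\subseteq\hM)\ge\sum_{j=2}^s\pr_S(\{j\notin\hM\}\cap A_j\cap F_j)\ge\tfrac12(s-1)\eta^\circ(3\alpha).
\]

\section{Proof of Theorem~\ref{t:all}}
Drop the index $j$ and put $\rho=1/2+u/(2H)\in[0,1]$. Then $\E y_i=\rho$ and
\[
\E y_i^2=\frac14+\frac{u}{2H}+\frac{\E W_i^2}{4H^2}\le\rho.
\]
The function $T_k$ is affine in each $y_i$, so $T_k^2$ and $(1-T_k)^2$ are convex quadratics in each $y_i$. Replacing one $y_i$ by an independent Bernoulli($\rho$) variable keeps its mean and does not decrease its second moment. It therefore does not decrease $\E T_k^2$ or $\E(1-T_k)^2$. On $\{0,1\}^N$ we have $T_k=I(\sum_iy_i\ge k)$. After $N$ replacements, (\ref{eq:phi}) gives
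\begin{equation}
\label{eq:swap}
\E\phi(T_k)\le2\pr(K\ge k),\qquad\E\{1-\phi(T_k)\}\le2\pr(K<k).
\end{equation}

\emph{Part (a).} Since $0\le\phi\le1$, for $t\in\{0,\ldots,N\}$ we have
\[
(\hat K-t)_+\le\sum_{k>t}\phi(T_k),\qquad
(t-\hat K)_+\le\sum_{1\le k\le t}\{1-\phi(T_k)\}.
\]
Taking expectations and using (\ref{eq:swap}),
\begin{equation}
\label{eq:hinge}
\E(\hat K-t)_+\le2\E(K-t)_+,\qquad\E(t-\hat K)_+\le2\E(t-K)_+.
\end{equation}
The left sides are convex in $t$ and the right sides are linear between integers, so (\ref{eq:hinge}) holds for all $t\in[0,N]$. Both $K$ and $\hat K$ lie in $[0,N]$. On that interval, $g(x)$ equals its minimum value plus a mixture, with nonnegative weights, of the functions $(x-t)_+$ and $(t-x)_+$. The minimum is nonnegative, so (a) follows.

\emph{From (a) to tail bounds.} Suppose that, for some $\lambda>0$ and integer $r\ge1$,
\[
\pr(Y>x)\le\theta e^{-\lambda(x-k)}\ \text{ for all real }x,\qquad
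\E(X-t)_+^r\le2\E(Y-t)_+^r\ \text{ for all real }t.
\]
With $t=k-r/\lambda$, Markov's inequality gives
\begin{equation}
\label{eq:tail}
\pr(X\ge k)\le2\left(\frac\lambda r\right)^r\int_t^\infty r(x-t)^{r-1}\theta e^{-\lambda(x-k)}\,dx
=2\,r!\left(\frac er\right)^r\theta.
\end{equation}

\emph{Part (b).} Let $\theta_i=\pr(K\ge i)$ for integers $i$. The claim is trivial if $\theta_k=1$ or $k>N$. If $\rho=0$, then $\hat K=0$ almost surely by (\ref{eq:swap}). We may therefore assume that $0<\theta_k<1$.

Binomial tails form a log-concave sequence, and $\theta_0=1$. Hence $\lambda=\log(\theta_{k-1}/\theta_k)$ is positive, and $\theta_i\le\theta_ke^{-\lambda(i-k)}$ for every integer $i$. It follows that $\pr(K>x)\le\theta_{\lceil x\rceil}\le\theta_ke^{-\lambda(x-k)}$ for every real $x$. Now (\ref{eq:tail}) with $X=\hat K$, $Y=K$ and $r=1$ gives the upper tail bound.

\emph{Part (c).} Let $X=\sqrt N(\tilde U-u)/H=2(\hat K-N\rho)/\sqrt N$. By (a) and (\ref{eq:pin}), $\E(X-t)_+^5\le2\E(\xi-t)_+^5$ for all $t$. The function $\log\bPhi$ is concave and strictly decreasing, so its tangent at $z$ gives $\bPhi(x)\le\bPhi(z)e^{-\lambda(x-z)}$ for some $\lambda>0$. Apply (\ref{eq:tail}) with $Y=\xi$, $k=z$ and $r=5$, and note that $2\cdot5!\,(e/5)^5<11.4$.

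The lower tail bounds in (b) and (c) follow in the same way from (a), applied to $N-\hat K$ and $N-K$.

\section{Proof of Theorem~\ref{t:rank}}
The batches use $q\lceil16/\epsilon\rceil\le17q/\epsilon\le\epsilon N$ scores, so at least $(1-\epsilon)N$ remain. By Chebyshev's inequality, a batch mean differs from $u_j$ by more than $\sqrt\epsilon\,\Sigma$ with probability at most $1/16$. If $C_j$ does so, then at least $q/2$ batch means do. This has probability at most $2^q16^{-q/2}=2^{-q}$.

Otherwise, given the batches, the remaining $W_{ij}-C_j$ are independent with mean $u_j-C_j$ and second moment at most $(1+\epsilon)\Sigma^2$. Applying Theorem~\ref{t:all}(c) conditionally gives (\ref{eq:multi}).

By (\ref{eq:multi}) and Assumption~\ref{a:sig}, with probability at least $1-s\Lambda(z_1)$ every $j\in\M$ has
\[
|\hat U_j|>\delta-\tau z_1\ge\gamma+\tau z_0.
\]
A covariate with $|u_j|\le\gamma$ has $|\hat U_j|>\gamma+\tau z_0$ with probability at most $2\Lambda(z_0)$. By Markov's inequality, more than $d-R$ such covariates do so with probability at most $2p\Lambda(z_0)/(d-R)$. By (\ref{eq:count}), there are at most $R$ other covariates. Outside these two exceptional events, the set $\{j:|\hat U_j|>\gamma+\tau z_0\}$ contains $\M$ and has at most $d$ elements. It is therefore contained in $\hM_d$.

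\end{document}
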